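# Dimension and Memory in Online Regenerative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Online Linear Programming with $n$ orders and $m$ resources when the input regenerates at least once every $T$ orders. In the model of Shen (2022), prices are regenerative and the requested bundles are i.i.d. We ask (i) whether $m$ and $T$ add or multiply in the optimal regret, and (ii) whether it matters which half of an order carries the dependence. For regenerative prices they add. The minimax regret is $\Theta((m+T)\log n)$ when the dual objective grows quadratically, and $\Theta(\sqrt{n(T+\log m)})$ with no curvature assumption. If the bundles may be regenerative, they multiply, and the rates become $\Theta(mT\log n)$ and $\Theta(\sqrt{nT\log m})$. The logarithmic separation already occurs between two inputs with the same one-order distribution and the same cycle length. We also prove a dual convergence theorem with rate $(m+T)/n$.

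## 1. Introduction

In Online Linear Programming (OLP), a seller holds $nd_i$ units of each resource $i\le m$ and receives $n$ orders one at a time. Order $t$ offers a price $r_t\in[0,1]$ for a bundle $a_t\in\mathbb R_+^m$, and must be answered before the next order is seen. The revenue $R_n(\pi)$ of a feasible policy $\pi$ is compared with

$$R_n^*=\max\Big\{\sum_{t=1}^n r_tx_t:\ \sum_{t=1}^n a_tx_t\le nd,\ \ 0\le x_t\le1\Big\},$$

and the regret is $\Delta_n(\pi)=\mathbb E[R_n^*-R_n(\pi)]$.

For i.i.d. orders, non-degenerate problems have logarithmic regret (Lueker, 1998; Li and Ye, 2022; Bray, 2025; Ma et al., 2025), which a first-order method attains (Lyu, 2026). Jiang et al. (2025) and Chen and Wang (2025) weaken non-degeneracy for known distributions. Without curvature the rate is $\sqrt{n\log m}$ (Agrawal et al., 2014; Gupta and Molinaro, 2016).

For dependent orders, Balseiro et al. (2023) obtain $\tilde O(\sqrt n)$ regret under ergodicity; see also Kim and Lee (2023). Constant regret is known for Markov inputs with finitely many order types (Vera and Banerjee, 2021; Li and Zhang, 2026). Shen (2022) lets the prices regenerate in cycles of length at most $T$ while the bundles stay i.i.d. He obtains $O(\sqrt n\log n)$ regret for an unknown distribution. His mean-square dual error is $Cm\log m\log\log n/n$, with $C$ depending on $T$.

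Our question comes from the asymmetry of this last model. A cycle may contain no more information than a single order, so one expects dependence to multiply the i.i.d. regret $m\log n$ by $T$. Does it still do so when only the prices are dependent? We call i.i.d. bundles *fresh* and obtain the following minimax rates.

| | Fresh bundles | Bundles may be dependent |
|---|---|---|
| Quadratic dual growth | $(m+T)\log n$ | $mT\log n$ |
| No curvature | $\sqrt{n(T+\log m)}$ | $\sqrt{nT\log m}$ |

Section Two defines the memory of a process, which covers both regenerative cycles and Markov mixing. Section Three sets up the model and gives the first main result. Below, $\lambda$ is the growth constant of the dual objective, in a norm adapted to the bundles.

**Theorem 1.1** (Additive Dual Convergence). *With fresh bundles, the sample and population dual optima satisfy*
$$\mathbb E\|p_n^*-p^*\|^2\le\frac{256(m+T)}{\lambda^2n}.$$

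Section Four presents two algorithms. A parameter $k\in[1,m]$ measures how much the state of the market can influence the bundle. Fresh bundles have $k=1$.

**Theorem 1.2** (Regret for Algorithm 1). *Under quadratic growth, a policy that knows neither $T$ nor $k$ has*
$$\Delta_n\le150\,(m+kT)(1+\log n)/\lambda .$$

**Theorem 1.3** (Regret for Algorithm 2). *If the bundles are fresh and $a_t\le Kd$, then with no curvature assumption*
$$\Delta_n\le15K\big(\sqrt{nT}+\sqrt{n\log(m+1)}\big).$$

For nonnegative orders, Theorem 1.2 applies under Shen's assumptions and does not need strict complementarity. Section Five shows that the dependence on $n,m,T,k$ is optimal.

**Theorem 1.4** (Lower Bounds). *For $\lambda=1/20$, $K=10$ and $n$ at least polynomially large in $m$ and $T$, the four rates in the table and the rate $(m+kT)\log n$ cannot be improved, even by a policy that knows the law of the input.*

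The reason for additivity is that, with fresh bundles, the market affects consumption only through the decision to accept. In the right norm, the resulting drift has size $O(1)$ however large $m$ is. The noise has size $\sqrt m$, but it has no memory. We know of no earlier result of this kind for OLP. The closest precedent is in regression with an i.i.d. design and dependent errors, where the risk is the larger of a complexity term and a dependence term (Yang, 2001). In linear bandits, dependent contexts cost only an additive term (Buyukkalayci et al., 2026). Here the bundles play the role of contexts, and their dependence is the expensive kind.

Section Six lists open problems. The proofs are in the Appendix.

## 2. Regenerative Processes and Memory

Let $(\theta_t)_{t\ge1}$ be a process in a Polish space, adapted to a filtration $(\mathcal G_t)_{t\ge0}$. We think of $\theta_t$ as the state of the market.

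**Definition 2.1.** The process has *memory* $T\in\mathbb N$, with long-run law $\nu$, if for all $0\le s\le t$ the random signed measure
$$\mu_{s,t}=\sum_{j=s+1}^t\big(\mathbb P(\theta_j\in\cdot\mid\mathcal G_s)-\nu\big)$$
satisfies $|\mu_{s,t}(A)|\le T$ almost surely for every Borel set $A$.

The Borel sets are countably generated and $\mu_{s,t}$ has total mass zero. Hence, almost surely and for all bounded measurable $\psi$ at once,
$$\Big|\int\psi\,d\mu_{s,t}\Big|\le T(\sup\psi-\inf\psi).\tag{2.1}$$

**Proposition 2.2** (Examples).

*(a) A process made of i.i.d. cycles of length at most $T$ has memory $T$. Here $\nu(A)$ is the expected time in $A$ per cycle divided by the expected cycle length.*

*(b) Consider $m$ independent Markov chains. Suppose that after $j$ steps, from any start, each is within total variation $2^{-\lfloor j/t_0\rfloor}$ of equilibrium. Then the joint chain has memory $t_0(\lceil\log_2m\rceil+2)$.*

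Part (a) allows periodic processes. Part (b) applies to the hidden item prices in Shen's Random Input I, which are $m$ independent walks on $\{1,\dots,5\}$. Their mean return time to a given state is $5^m$, but their memory is $O(\log m)$.

We use one concentration bound, proved by the martingale method of Glynn and Ormoneit (2002).

**Proposition 2.3** (Hoeffding Bound). *If $\theta$ has memory $T$ and $0\le\psi\le1$, then for $x\ge0$*
$$\mathbb P\Big(\sum_{t=1}^n\big(\psi(\theta_t)-\textstyle\int\psi\,d\nu\big)\ge T+x\Big)\le e^{-x^2/(9nT)}.$$

## 3. Online Linear Programming

### 3.1 Background

Throughout, $d>0$ and
$$(r_t,a_t)=\Phi(\theta_t,\zeta_t)\in[0,1]\times\mathbb R_+^m,$$
where $\theta$ has memory $T$ and the $\zeta_t$ are i.i.d. and independent of $\mathcal G_\infty$. The seller observes only the orders. We write $\mathbb E_\theta$ for expectation over one order in state $\theta$.

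The bundles are **fresh** if $a_t$ is a function of $\zeta_t$ alone. The price may still depend on both the state and the bundle. This includes $r_t=\theta_t$, and also hidden item prices $r_t=a_t^\top\theta_t$.

The population and sample dual objectives are
$$f(p)=d^\top p+\int\mathbb E_\theta(r-a^\top p)^+\,\nu(d\theta),\qquad f_n(p)=d^\top p+\frac1n\sum_{t=1}^n(r_t-a_t^\top p)^+ .$$
Let $p^*$ and $p_n^*$ minimize them over $p\ge0$, and put $f^*=f(p^*)$. By LP duality, $R_n^*=nf_n(p_n^*)$. Both objectives lie between $d^\top p$ and $1+d^\top p$. Hence $f^*\le1$, and both minimizers lie in the first of the sets
$$\Omega_1=\{p\ge0:d^\top p\le1\},\qquad\Omega=\{p\ge0:d^\top p\le2\}.$$

Each result below says which of the following assumptions it uses.

**Assumption 3.1** (Bundle Geometry). There are a positive definite matrix $Q\succeq dd^\top$ and $k\in[1,m]$ such that, for every $\theta$,
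$$\mathbb E_\theta[aa^\top]\preceq kQ,\qquad\mathbb E_\theta[a^\top Q^{-1}a]\le m .$$

We write $\|u\|^2=u^\top Qu$ and $\|g\|_*^2=g^\top Q^{-1}g$. The second inequality implies the first with $k=m$. For fresh bundles with $M=\mathbb E[aa^\top]\succ0$, the assumption holds with $Q=M+dd^\top$ and $k=1$.

**Assumption 3.2** (Quadratic Growth). For some $\lambda\in(0,1]$, we have $f(p)\ge f^*+\frac\lambda2\|p-p^*\|^2$ on $\Omega$.

**Assumption 3.3** (Bounded Bundles). For some $K\ge1$, we have $a_t\le Kd$ coordinatewise.

Li and Ye (2022) and Shen (2022) assume that $M\succ0$, and that $|\mathbb P(r>a^\top p\mid a)-\mathbb P(r>a^\top p^*\mid a)|$ lies between two positive multiples of $|a^\top(p-p^*)|$. Let $\lambda_0$ be the lower multiple. Integrating, as in Proposition 2 of Li and Ye, gives
$$f(p)\ge f^*+\tfrac{\lambda_0}2(p-p^*)^\top M(p-p^*)\quad\text{on }\Omega_1.\tag{3.1}$$
This implies our growth condition with no loss in $m$ or $T$.

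**Proposition 3.4.** *For fresh bundles, (3.1) and Assumption 3.3 imply Assumption 3.2 with $Q=M+dd^\top$ and $1/\lambda=6/\lambda_0+3K^2+3$.*

### 3.2 Dual Convergence with Fresh Bundles

**Theorem 3.5** (Additive Dual Convergence). *Suppose the bundles are fresh and Assumptions 3.1 and 3.2 hold with $k=1$. Then*
$$\mathbb E\|p_n^*-p^*\|^2\le\frac{32m+256T}{\lambda^2n},\qquad\mathbb ER_n^*\ge nf^*-\frac{8m+65T}{\lambda}.$$

The proof splits $f_n-f$ in two. The fluctuation given the states is $m$-dimensional, but it is a sum of independent terms. The fluctuation of the states is dependent, but for each fixed bundle $a$ it involves only the scalar $a^\top p$. So neither part pays for both $m$ and $T$.

## 4. Regret Analysis for Algorithms

### 4.1 Regret Decomposition

A *dual-based policy* computes $p_t\in\Omega$ from the first $t-1$ orders and sets $\tilde x_t=I(r_t>a_t^\top p_t)$. It takes $x_t=\tilde x_t$ if the stock permits, and $x_t=0$ otherwise. Put
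$$g_t=d-a_t\tilde x_t,\qquad B_t=g_1+\dots+g_t .$$
Thus $B_t$ is the surplus relative to linear consumption.

All our upper bounds are trivial when $n\le T$, so let $J=\lfloor(n-1)/T\rfloor\ge1$. Let $\tau$ be the first $t\le JT$ at which $\sum_{j\le t}a_j\tilde x_j$ exceeds $nd$ in some coordinate, with $\tau=JT$ if there is none.

Write $\rho(u)=\sup_\theta\mathbb E_\theta|a^\top u|$ and $\hat p_j=p_{jT+1}$. We measure the movement of the prices on the time scale $T$ by
$$V=\sum_{j=0}^{J-1}\ \sum_{t=jT+1}^{(j+1)T}\rho(p_t-\hat p_j)+T\sum_{j=1}^{J-1}\rho(\hat p_j-\hat p_{j-1}).$$

**Proposition 4.1** (Regret Decomposition). *Under Assumption 3.1 or 3.3, every dual-based policy satisfies*
$$\Delta_n(\pi)\le nf^*+T-\mathbb ER_n(\pi)\le\mathbb E\Big[nf^*-\sum_{t\le\tau}\big(f(p_t)-g_t^\top p_t\big)\Big]+2\,\mathbb EV+5T.$$

Paying for dependence with the movement of the iterates is an idea of Agarwal and Duchi (2013). If we bounded each step separately, we would get the product $T\sqrt m$. The next proposition lets us bound a whole block at once. Let $\mathcal F_t^+=\mathcal G_\infty\vee\sigma(\zeta_1,\dots,\zeta_t)$.

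**Proposition 4.2** (Drift and Noise). *For $s<t$, write $B_t-B_s=A+W$, where $A=\sum_{j=s+1}^t\mathbb E[g_j\mid\mathcal F_{j-1}^+]$. Then*
$$|A^\top u|\le(t-s)\big(|d^\top u|+\rho(u)\big)\quad\text{for all }u.$$
*Under Assumption 3.1, we have $\rho(u)\le\sqrt k\|u\|$ and*
$$\|A\|_*\le2\sqrt k\,(t-s),\qquad\mathbb E\|W\|_*^2\le m(t-s).$$

### 4.2 When the Dual Grows Quadratically

> **Algorithm 1** (Averaged Price with Surplus Feedback)
>
> 1. Input $n,d,Q,\lambda$. Set $\gamma=\lambda/5$, $w_t=\gamma t(n-t)/n$ and $p_1=0$.
> 2. At time $t$, answer the order by the dual-based rule and update $B_t$.
> 3. If $t<n$, put $\bar p_t=(p_1+\dots+p_t)/t$ and
> $$p_{t+1}=\arg\min_{u\in\Omega}\Big\{B_t^\top u+\frac{w_t}2\|u-\bar p_t\|^2\Big\}.$$

The gain $1/w_t$ is large at both ends of the horizon. Lyu (2026) uses a step size of this shape, with curvature at the single point $p^*$, for i.i.d. orders. The form above admits the following bounds on every sample path.

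**Proposition 4.3.** *Under Assumption 3.2, Algorithm 1 satisfies the following for $0\le s<t<n$ and $u\in\Omega$:*
$$\sum_{j\le t}g_j^\top p_j\le B_t^\top u+\frac\gamma2\sum_{j\le t}\|p_j-p^*\|^2+\frac\gamma2(n-t)\|u-p^*\|^2+\sum_{j\le t}\frac{(\|g_j\|_*+1)^2}{2w_j},\tag{4.1}$$
$$\|p_{t+1}-p_{s+1}\|\le\frac{\|B_t-B_s\|_*+t-s}{w_t}.\tag{4.2}$$

**Theorem 4.4** (Regret for Algorithm 1). *Under Assumptions 3.1 and 3.2,*
$$\Delta_n(\pi_1)\le150\,(m+kT)(1+\log n)/\lambda .$$

The matrix $Q$ can be learned at a cost that does not involve $T$.

**Corollary 4.5** (Unknown Bundle Distribution). *Suppose the bundles are fresh, $a^\top M^{-1}a\le\Gamma$ almost surely, and Assumption 3.2 holds with $Q=M+dd^\top$. A policy that knows only $n,d,\lambda,\Gamma$ achieves*
$$\Delta_n\le600\,(m+T)(1+\log n)/\lambda+8\Gamma\log(2mn)+2 .$$

If the entries of $a$ and the norm of $M^{-1}$ are bounded by constants, then $\Gamma=O(m)$.

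### 4.3 When There Is No Curvature

For $p\in\Omega_1$, let $y(p)=(1-d^\top p,\,d_1p_1,\dots,d_mp_m)$, a probability vector on $\{0,\dots,m\}$. The next algorithm uses an entropy term to control the noise and a quadratic term to control the drift.

> **Algorithm 2** (Two Regularizers)
>
> 1. Input $n,d$, the matrix $Q=M+dd^\top$ (possibly singular), $\eta>0$ and $w\ge0$.
> 2. For $t=0,\dots,n-1$, answer order $t+1$ by the dual-based rule with
> $$p_{t+1}=\arg\min_{u\in\Omega_1}\Big\{B_t^\top u+\frac1\eta\sum_{i=0}^my_i(u)\log y_i(u)+\frac w2\|u\|^2\Big\}.$$

**Theorem 4.6** (Regret for Algorithm 2). *Let Assumption 3.3 hold.*

*(a) For fresh bundles, the choice $\eta=K^{-1}\sqrt{\log(m+1)/n}$ and $w=4K^{-1}\sqrt{nT}$ gives*
$$\Delta_n(\pi_2)\le15K\big(\sqrt{nT}+\sqrt{n\log(m+1)}\big).$$

*(b) For arbitrary bundles, the choice $\eta=K^{-1}\sqrt{\log(m+1)/(nT)}$ and $w=0$ gives*
$$\Delta_n(\pi_2)\le15K\sqrt{nT\log(m+1)}.$$

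Part (b) is essentially the mirror descent bound of Balseiro et al. (2023), included for comparison. In both regret theorems we use their device of comparing with a price concentrated on the depleted resource.

## 5. Lower Bounds

In this section a policy may know the law of the input, randomize, and accept orders fractionally.

Let $r$ be uniform on $[0,1]$ and let $a_i=1+\sigma_i/2$, where $\sigma_1,\dots,\sigma_m$ are independent fair signs. Set $d_i=\frac56-\frac1{24m}$. We build two regenerative inputs with this one-order distribution and cycles of length $T$. In both, the prices are independent of the bundles.

| | Price | Bundle |
|---|---|---|
| Input P | drawn once per cycle | drawn for every order |
| Input B | drawn for every order | drawn once per cycle |

**Theorem 5.1** (Price Memory versus Bundle Memory). *Both inputs satisfy Assumptions 3.1 and 3.2 with the same $Q$ and $\lambda=1/20$. Input P has $k=1$ and Input B has $k=m$. There are absolute constants $c,n_1>0$ such that, if $T$ divides $n$ and $n\ge\max\{n_1,(mT)^3\}$, every policy has*
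$$\Delta_n\ge c(m+T)\log n\ \text{ on Input P},\qquad\Delta_n\ge c\,mT\log n\ \text{ on Input B}.$$
*Moreover, for each integer $1\le k\le m$, some input satisfying the two assumptions with this $k$ and $\lambda=1/20$ forces $\Delta_n\ge c(m+kT)\log n$.*

So Algorithm 1, with the same parameters, is optimal up to an absolute constant on both inputs.

**Theorem 5.2** (No Curvature). *There are absolute constants $c,n_1>0$ such that the following holds when $m\ge2$, $T$ divides $n$, and $n\ge n_1T\log m$. Among inputs with cycles of length at most $T$ and $K=10$, there is one with fresh bundles on which every policy has $\Delta_n\ge c\sqrt{n(T+\log m)}$. There is another on which every policy has $\Delta_n\ge c\sqrt{nT\log m}$.*

## 6. Open Problems

Theorem 3.5 suggests that the Action-History-Dependent Learning Algorithm of Li and Ye, which Shen tests numerically, may also have regret $O((m+T)\log n)$. We have not proved this. Such a result would remove the need to know a lower bound on $\lambda$.

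We have also not determined the sharp dependence on $\lambda$ and $K$, or the exact logarithmic factor for short horizons. Finally, if each customer offers a menu of bundles, the market affects consumption through more than one binary decision. It would be interesting to know how the coefficient of $T$ grows with the size of the menu.

## Appendix A. Proofs

We write $h_t(p)=(r_t-a_t^\top p)^+$, $H(p,\theta)=\mathbb E_\theta(r-a^\top p)^+$ and $\bar H(p)=\int H(p,\theta)\,\nu(d\theta)$. For $p,p'\ge0$ we have $0\le H\le1$ and $|H(p,\theta)-H(p',\theta)|\le\rho(p-p')$. By (2.1),
$$|n\,\mathbb Ef_n(p^*)-nf^*|\le T.\tag{A.1}$$

### A.1 Proof of Propositions 2.2 and 2.3

For Proposition 2.2(a), let $\mathcal G_s$ reveal in full every cycle that has started by time $s$. Let $s'\ge s$ be the end of the last such cycle, with $0'=0$. The number of these cycles is a bounded stopping time for the i.i.d. sequence of cycles.

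The sum of $\psi=I_A-\nu(A)$ over a cycle has mean zero. Optional stopping gives $\mathbb E[\sum_{j=s'+1}^{t'}\psi(\theta_j)\mid\mathcal G_s]=0$, so
$$\mu_{s,t}(A)=\mathbb E\Big[\sum_{j=s+1}^{s'}\psi(\theta_j)-\sum_{j=t+1}^{t'}\psi(\theta_j)\ \Big|\ \mathcal G_s\Big].$$
Both sums lie in $[-T\nu(A),\,T-T\nu(A)]$, which proves (a).

For (b), start the chains at time $0$ and use their natural filtration. Total variation is subadditive over products, so
$$|\mu_{s,t}(A)|\le\sum_{j\ge1}\min\{1,m2^{-\lfloor j/t_0\rfloor}\}\le t_0(\lceil\log_2m\rceil+2).$$

Proposition 2.3 is trivial if $T>n$. Otherwise, take the Doob martingale of the sum at the times $0,T,2T,\dots,n$. Its value at time $s$ is the partial sum up to $s$ plus $\int\psi\,d\mu_{s,n}$. By (2.1), it starts at a value at most $T$, and given the past each increment lies in an interval of length $3T$. There are at most $2n/T$ increments, so the Azuma–Hoeffding inequality gives the bound. ∎

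### A.2 Proof of Proposition 3.4

Let $p\in\Omega$ and $\epsilon=f(p)-f^*\le3$, and write $\|u\|_M^2=u^\top Mu$. Suppose first that $b=d^\top p>1$. Then $f(0)\le1<f(p)$, so convexity gives $f(p/b)\le f(p)$. Also $b-1\le\min\{1,\epsilon\}$ and $\|p-p/b\|_M\le K(b-1)$. Applying (3.1) at $p/b$, we get
$$\|p-p^*\|_M^2\le(4/\lambda_0+2K^2)\,\epsilon .$$
For $b\le1$ this follows directly from (3.1).

Next, $|d^\top(p-p^*)|\le\epsilon+\|p-p^*\|_M$. Therefore $\|p-p^*\|^2\le6\epsilon+3\|p-p^*\|_M^2\le2\epsilon/\lambda$. ∎

### A.3 Proof of Theorem 3.5

We use an offset empirical process, as in Liang et al. (2015). For a function $\phi$, write $\delta_u\phi=\phi(p^*+u)-\phi(p^*)$, and set
$$Z=\sup_{u\in\Omega-p^*}\Big\{n\,\delta_u(f-f_n)-\frac{n\lambda}4\|u\|^2\Big\}.$$
Taking $u=p_n^*-p^*$ and using Assumption 3.2 gives
$$\frac{n\lambda}4\|p_n^*-p^*\|^2+\big(nf_n(p^*)-R_n^*\big)\le Z .$$
Both terms on the left are nonnegative. In view of (A.1), it suffices to prove $\mathbb EZ\le(8m+64T)/\lambda$. With $H_t=H(\cdot,\theta_t)$, we have $Z\le Z_1+Z_2$, where
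$$Z_1=\sup_u\Big\{\sum_t\delta_u(H_t-h_t)-\frac{n\lambda}8\|u\|^2\Big\},\qquad Z_2=\sup_u\Big\{\sum_t\delta_u(\bar H-H_t)-\frac{n\lambda}8\|u\|^2\Big\}.$$

*The independent part.* Let $\varepsilon_t$ be independent fair signs. The contraction lemma of Meir and Zhang (2003) states that if $|\phi_t(u)-\phi_t(v)|\le|\chi_t(u)-\chi_t(v)|$ for all $t,u,v$, then for any function $c$,
$$\mathbb E\sup_u\Big\{c(u)+\sum_t\varepsilon_t\phi_t(u)\Big\}\le\mathbb E\sup_u\Big\{c(u)+\sum_t\varepsilon_t\chi_t(u)\Big\}.$$
Given $\mathcal G_\infty$, the $h_t$ are independent with means $H_t$. Symmetrization, followed by this lemma with $\chi_t(u)=a_t^\top u$, gives
$$\mathbb EZ_1\le2\,\mathbb E\sup_u\Big\{\sum_t\varepsilon_ta_t^\top u-\frac{n\lambda}{16}\|u\|^2\Big\}\le\frac8{n\lambda}\,\mathbb E\Big\|\sum_t\varepsilon_ta_t\Big\|_*^2\le\frac{8m}\lambda .$$

*The dependent part.* Let $\psi_{a,z}(\theta)=\mathbb P_\theta(r>a^\top p^*+z\mid a)$ and
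$$G_a(z)=\sum_t\Big(\psi_{a,z}(\theta_t)-\int\psi_{a,z}\,d\nu\Big).$$
The law of the bundle is the same in every state. Writing $\mathbb E_a$ for integration against it, we have
$$\sum_t\delta_u(\bar H-H_t)=\mathbb E_a\int_0^{a^\top u}G_a(z)\,dz,\qquad\|u\|^2\ge\mathbb E_a(a^\top u)^2 .$$
Put $\beta=n\lambda/4$. Maximizing over the scalar $a^\top u$ separately for each $a$ gives
$$Z_2\le\mathbb E_a\int_0^\infty\big[(G_a(z)-\beta z)^++(-G_a(-z)-\beta z)^+\big]\,dz .$$
Let $q(x)$ be the supremum of $\mathbb P(\pm G_a(z)>x)$ over $a$, $z$ and the sign. By Fubini's theorem,
$$\mathbb EZ_2\le2\int_0^\infty\!\!\int_0^\infty q(\beta z+v)\,dv\,dz=\frac2\beta\int_0^\infty xq(x)\,dx .$$
If $T\le n$, Proposition 2.3, applied to $\psi$ and $1-\psi$, bounds the last integral by
$$\frac{T^2}2+\int_0^\infty(T+x)e^{-x^2/(9nT)}dx\le8nT.$$
If $T>n$, the same bound follows from $|G_a|\le n$. Hence $\mathbb EZ_2\le64T/\lambda$. ∎

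### A.4 Proof of Propositions 4.1 and 4.2

The first inequality of Proposition 4.1 follows from $R_n^*\le nf_n(p^*)$ and (A.1).

For $t<\tau$ we have $x_t=\tilde x_t$, so $R_n(\pi)\ge\sum_{t\le\tau}r_t\tilde x_t-1$. Also
$$r_t\tilde x_t=h_t(p_t)+d^\top p_t-g_t^\top p_t.$$
Both $p_t$ and $\{t\le\tau\}$ are $\mathcal F_{t-1}^+$-measurable. With $D=H-\bar H$, it follows that
$$\mathbb ER_n(\pi)\ge\mathbb E\sum_{t\le\tau}\big(f(p_t)-g_t^\top p_t\big)+\mathbb E\sum_{t\le\tau}D(p_t,\theta_t)-1 .$$
It remains to show that the second expectation is at least $-3T-2\mathbb EV$.

Let $\iota=\lceil\tau/T\rceil$. Replace each price by the first price of its block, and complete the last block. This gives
$$\sum_{t\le\tau}D(p_t,\theta_t)\ge\sum_{j<\iota}\ \sum_{t=jT+1}^{(j+1)T}D(\hat p_j,\theta_t)-T-2\sum_{j<J}\ \sum_{t=jT+1}^{(j+1)T}\rho(p_t-\hat p_j).\tag{A.2}$$

Define $U_j(p)=\int H(p,\cdot)\,d\mu_{jT,JT}$ for $0\le j\le J$. By (2.1),
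$$|U_j(p)|\le T,\qquad|U_j(p)-U_j(p')|\le2T\rho(p-p').$$
Let $\mathcal F_t=\mathcal G_t\vee\sigma(\zeta_1,\dots,\zeta_t)$. For fixed $p$, the tower property and the independence of $\zeta$ give
$$\mathbb E\Big[\sum_{t=jT+1}^{(j+1)T}D(p,\theta_t)+U_{j+1}(p)\ \Big|\ \mathcal F_{jT}\Big]=U_j(p).$$
By Lipschitz continuity, this extends to the $\mathcal F_{jT}$-measurable argument $\hat p_j$. Since $\{j<\iota\}\in\mathcal F_{jT}$, the first double sum in (A.2) has the same expectation as
$$\sum_{j<\iota}\big(U_j(\hat p_j)-U_{j+1}(\hat p_j)\big)=U_0(\hat p_0)-U_\iota(\hat p_{\iota-1})+\sum_{1\le j<\iota}\big(U_j(\hat p_j)-U_j(\hat p_{j-1})\big).$$
This is at least $-2T-2T\sum_{j=1}^{J-1}\rho(\hat p_j-\hat p_{j-1})$, which proves Proposition 4.1.

For Proposition 4.2, the bound $0\le\tilde x_j\le1$ gives
$$\big|\mathbb E[a_j^\top u\,\tilde x_j\mid\mathcal F_{j-1}^+]\big|\le\mathbb E_{\theta_j}|a^\top u|\le\rho(u).$$
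Under Assumption 3.1, Cauchy–Schwarz gives $\rho(u)\le\sqrt k\|u\|$, and $|d^\top u|\le\|u\|$. This proves the bounds on $A$. The term $W$ is a sum of $t-s$ martingale differences, each with mean square at most $\mathbb E\|a_j\|_*^2\le m$. ∎

### A.5 Proof of Proposition 4.3

Since $0\le f\le3$ on $\Omega$, Assumption 3.2 shows that $\Omega$ has diameter at most $2\sqrt{6/\lambda}\le1/\gamma$. For $0\le t<n$, define
$$L_t(u)=B_t^\top u+\frac\gamma2\min_{q\in\mathbb R^m}\Big\{\sum_{j\le t}\|p_j-q\|^2+(n-t)\|u-q\|^2\Big\}.$$
Then $L_0=0$. For $t\ge1$, $L_t(u)$ equals $B_t^\top u+\frac{w_t}2\|u-\bar p_t\|^2$ plus a constant. So $p_{t+1}$ minimizes $L_t$ on $\Omega$ for every $t\ge0$.

The gradient is $\nabla L_t(u)=B_t+\gamma\frac{n-t}nQ\sum_{j\le t}(u-p_j)$. Hence, for $u\in\Omega$,
$$\|\nabla L_t(u)-\nabla L_{t-1}(u)-g_t\|_*=\frac\gamma n\Big\|(n-t)(u-p_t)-\sum_{j<t}(u-p_j)\Big\|\le1.\tag{A.3}$$

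Let $v=p_{t+1}-p_{s+1}$. Optimality gives $\nabla L_t(p_{t+1})^\top v\le0\le\nabla L_s(p_{s+1})^\top v$. Therefore
$$w_t\|v\|^2=\big(\nabla L_t(p_{t+1})-\nabla L_t(p_{s+1})\big)^\top v\le\big(\nabla L_s(p_{s+1})-\nabla L_t(p_{s+1})\big)^\top v,$$
and (A.3) yields (4.2).

When $s=t-1$, the same optimality condition and (A.3) give
$$L_t(p_t)-L_t(p_{t+1})=-\nabla L_t(p_t)^\top v-\frac{w_t}2\|v\|^2\le\frac{(\|g_t\|_*+1)^2}{2w_t}.$$
The quadratic parts of $L_j(p_j)$ and $L_{j-1}(p_j)$ coincide, so $g_j^\top p_j=L_j(p_j)-L_{j-1}(p_j)$. Summing,
$$\sum_{j\le t}g_j^\top p_j=L_t(p_{t+1})-L_0(p_1)+\sum_{j\le t}\big(L_j(p_j)-L_j(p_{j+1})\big).\tag{A.4}$$
To obtain (4.1), bound $L_t(p_{t+1})$ by $L_t(u)$ and take $q=p^*$. ∎

### A.6 Proof of Theorem 4.4 and Corollary 4.5

Put $\ell=1+\log n$. Since $\gamma/w_t=1/t+1/(n-t)$ and $n>JT$,
$$\sum_{t<n}\frac1{w_t}\le\frac{2\ell}\gamma,\qquad\sum_{j=1}^{J-1}\frac T{w_{jT}}\le\frac1\gamma\sum_{j=1}^{J-1}\Big(\frac1j+\frac1{J-j}\Big)\le\frac{2\ell}\gamma .\tag{A.5}$$

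*The first term of Proposition 4.1.* Let $E=\sum_{t<n}(\|g_t\|_*+1)^2/(2w_t)$. Since $\|g_t\|_*\le1+\|a_t\|_*$, we have $\mathbb EE\le9m\ell/\gamma$. Because $\gamma\le\lambda/2$, Assumption 3.2 gives
$$f(p_t)-\tfrac\gamma2\|p_t-p^*\|^2\ge f^*,\qquad f^*+\tfrac\gamma2\|u-p^*\|^2\le\tfrac12\big(f^*+f(u)\big)\le1+\tfrac12d^\top u .$$
By (4.1), for every $u\in\Omega$,
$$nf^*-\sum_{t\le\tau}\big(f(p_t)-g_t^\top p_t\big)\le B_\tau^\top u+(n-\tau)\big(1+\tfrac12d^\top u\big)+E .$$
If resource $i$ is exceeded at time $\tau$, take $u=2e_i/d_i$, where $e_i$ is the $i$th unit vector. Then $B_\tau^\top u\le-2(n-\tau)$, and the right side is at most $E$. Otherwise $n-\tau\le T$, and $u=0$ gives at most $T+E$.

*The movement.* For $0<t-s\le T$, Proposition 4.2 and (4.2) give
$$\mathbb E\rho(p_{t+1}-p_{s+1})\le\frac{\sqrt k\,(3\sqrt k\,T+\sqrt{mT})}{w_t}\le\frac{7kT+m}{2w_t}.$$
By (A.5), $2\mathbb EV\le(28kT+4m)\ell/\gamma$. Altogether,
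$$\Delta_n(\pi_1)\le nf^*+T-\mathbb ER_n(\pi_1)\le\frac{(13m+28kT)\ell}\gamma+6T\le\frac{150(m+kT)\ell}\lambda .\tag{A.6}$$

*The corollary.* Reject the first $n_0=\lceil8\Gamma\log(2mn)\rceil$ orders, and let $\hat M$ be the average of $a_ta_t^\top$ over them. We may assume $n>n_0+T$. The matrix Chernoff bound (Tropp, 2012) gives $M/2\preceq\hat M\preceq2M$ except with probability at most $2me^{-n_0/(8\Gamma)}\le1/n$.

On this event, $\hat Q=2\hat M+dd^\top$ lies between $Q$ and $4Q$. So the two assumptions hold with $\hat Q$, $k=1$ and $\lambda/4$. Run Algorithm 1 with these parameters on the remaining orders, with capacity $(n-n_0)d$, rejecting everything if $\hat Q$ is singular.

The remaining input is independent of $\hat M$ and has memory $T$, so (A.6) applies. The rejected orders cost at most $n_0$, and the exceptional event costs at most $1$. ∎

### A.7 Proof of Theorem 4.6

Now let $L_t$ be the objective in Algorithm 2, and write $\mathrm{KL}(p',p)$ for the relative entropy of $y(p')$ with respect to $y(p)$. First-order optimality gives
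$$L_s(u)\ge L_s(p_{s+1})+\frac1\eta\mathrm{KL}(u,p_{s+1})+\frac w2\|u-p_{s+1}\|^2 .\tag{A.7}$$
For $z\in\mathbb R^m$, put $\hat z_0=0$ and $\hat z_i=z_i/d_i$, so that $z^\top p=\sum_iy_i(p)\hat z_i$. The Gibbs variational inequality reads
$$-z^\top p'-\frac1\eta\mathrm{KL}(p',p)\le\frac1\eta\log\sum_iy_i(p)e^{-\eta\hat z_i}.\tag{A.8}$$

The entries of $\hat g_t$ lie in $[1-K,1]$. So (A.7), (A.8) and Hoeffding's lemma give $L_t(p_t)-L_t(p_{t+1})\le\eta K^2/8$. Identity (A.4) still holds, and $\|u\|^2\le2K^2$ on $\Omega_1$. Take $u=e_i/d_i$ or $u=0$, as in A.6, and use $f(p_t)\ge f^*$ and $f^*\le1$. Proposition 4.1 becomes
$$\Delta_n(\pi_2)\le\frac{\log(m+1)}\eta+wK^2+\frac{n\eta K^2}8+2\,\mathbb EV+6T.\tag{A.9}$$

Fix $0<t-s\le T$ and put $p=p_{s+1}$, $p'=p_{t+1}$ and $v=p'-p$. From $L_t(p')\le L_t(p)$ and (A.7),
$$\frac1\eta\mathrm{KL}(p',p)+\frac w2\|v\|^2\le-(B_t-B_s)^\top v.\tag{A.10}$$

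(a) Here $\rho\le\|\cdot\|$, so Proposition 4.2 gives $|A^\top v|\le2T\|v\|$. Given $\mathcal F_s^+$, the price $p$ is fixed and $W$ has mean zero. Hoeffding's lemma bounds the conditional mean of $e^{-\eta\hat W_i}$ by $e^{\eta^2K^2T/8}$. Apply (A.8) with $z=W$ in (A.10), and then Jensen's inequality. This gives
$$\frac w2\,\mathbb E\|v\|^2\le2T\,\mathbb E\|v\|+\frac{\eta K^2T}8 .$$
Therefore
$$\mathbb E\|v\|\le\frac{4T}w+\frac12\sqrt{\frac{\eta K^2T}w}\le\frac{5T}w+\frac{\eta K^2}4.$$
The weights in $V$ sum to at most $2n$, so $2\mathbb EV\le20nT/w+n\eta K^2$.

(b) By Pinsker's inequality, (A.10) implies $\|y(p')-y(p)\|_1\le\eta KT$. Hence $\rho(v)\le\eta K^2T$ and $2\mathbb EV\le4n\eta K^2T$.

In each case, substitute into (A.9) and use $T\le\sqrt{nT}$. ∎

### A.8 Proof of Theorem 5.1

*The assumptions.* Let $p^*=\mathbf 1/(6m)$ and $Y=a^\top p^*\in[\frac1{12},\frac14]$. We have $\bar H(p)=\mathbb E\phi(a^\top p)$, where $\phi(y)=\frac12((1-y)^+)^2$. A direct computation gives $d=\mathbb E[a(1-Y)]$. So $\nabla f(p^*)=0$, and Cauchy–Schwarz gives $dd^\top\preceq M=\mathbf 1\mathbf 1^\top+I/4$.

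On $\Omega$ we have $a^\top p\le4$, and $(\phi'(y)-\phi'(Y))/(y-Y)\ge1/5$ for $y\in[0,4]$. Thus Assumption 3.2 holds with $Q=4M$ and $\lambda=1/20$. Also $a^\top M^{-1}a\le(1+\sqrt m)^2\le4m$, which gives Assumption 3.1 with the stated values of $k$.

*The offline value.* Let $C$ denote an absolute constant. On Input P, Theorem 3.5 gives $\mathbb ER_n^*\ge nf^*-C(m+T)$.

On Input B, group the orders by their position in the cycle. This produces $T$ groups, each an i.i.d. sample of size $n/T$. Give each group an equal share of the capacity and apply Theorem 3.5 with memory $1$. We get $\mathbb ER_n^*\ge nf^*-CmT$.

*The online value.* We use martingale duality (Akan and Ata, 2009; Brown et al., 2010). Let $P_t\ge0$ be a bounded martingale in the filtration of the orders, with $P_0=p^*$. Adding the nonnegative term $P_n^\top(nd-\sum_ta_tx_t)$ to the revenue shows that every policy satisfies
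$$\mathbb ER_n(\pi)\le nf^*+\sum_{t=1}^n\big(\mathbb E(r_t-a_t^\top P_t)^+-\bar H(p^*)\big).\tag{A.11}$$

Our martingales are built from a scalar one. Take independent fair signs $\varepsilon_1,\dots,\varepsilon_N$, a number $\kappa>0$, and $s\ge\max\{2,16\kappa^2\}$. Put $\xi_0=0$ and
$$\eta_j=\frac\kappa{N-j+s},\qquad I_j=I(|\xi_{j-1}|\le\tfrac12),\qquad\xi_j=\xi_{j-1}+\eta_jI_j\varepsilon_j,\qquad S=\sum_j\eta_j .$$
Then $\sum_j\eta_j^2\le1/8$. So $|\xi_j|\le1$, and $\mathbb EI_j\ge1/2$ by Chebyshev's inequality. Moreover,
$$\sum_j(\mathbb E\xi_{j-1}^2+\eta_j^2)\le\sum_j(N-j+1)\eta_j^2\le\kappa S,\qquad S\ge\kappa\log(N/s).\tag{A.12}$$

*A martingale driven by the bundles.* Let $N$ be the number of independent bundle draws, so $N=n$ on Input P and $N=n/T$ on Input B. Run $m$ independent copies of $\xi$ with $\kappa=m/5$ and $s=2m^2$, the $i$th driven by the signs $\sigma_i$ of the successive bundles. Call the resulting vector $\boldsymbol\xi_j$. While the $j$th bundle $a$ is in use, set $P_t=(\mathbf 1+\boldsymbol\xi_j)/(6m)$.

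Then $0\le a^\top P_t\le1/2$, and $r_t$ is uniform and independent of all bundles. So the summand in (A.11) equals
$$-\frac{\mathbb E[(1-Y)\,a^\top\boldsymbol\xi_j]}{6m}+\frac{\mathbb E(a^\top\boldsymbol\xi_j)^2}{72m^2}.$$
The vector $\boldsymbol\xi_{j-1}$ is independent of $a$ and has independent centered coordinates. Since $\mathbb E[(1-Y)a_i\sigma_i]=\frac5{12}-\frac1{12m}\ge\frac13$, the first term is at most $-\eta_j/36$. For the second,
$$\mathbb E(a^\top\boldsymbol\xi_j)^2\le\tfrac52m\,\mathbb E\xi_{j-1}^2+\tfrac92m^2\eta_j^2.$$
By (A.12) and $\eta_j\le\kappa/s$, the sum over $j$ is at most
$$\Big(-\frac1{36}+\frac{5\kappa}{144m}+\frac\kappa{16s}\Big)S\le-\frac S{72}.$$
On Input B each summand occurs $T$ times. Hence $nf^*-\mathbb ER_n(\pi)$ is at least
$$\frac m{360}\log\frac n{2m^2}\ \text{ on Input P},\qquad\frac{mT}{360}\log\frac n{2m^2T}\ \text{ on Input B}.\tag{A.13}$$

*A martingale driven by the prices.* On Input P, take $N=n/T$, $\kappa=1/4$ and $s=2$. Let $\varepsilon_j$ be the sign of $r-1/2$ in cycle $j$, and set $P_t=(1+\xi_j)p^*$ during that cycle.

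Put $y_\pm=Y(1+\xi_{j-1}\pm\eta_jI_j)\in[0,\frac12]$. Integrating $(r-a^\top P_t)^+$ over $r$ gives
$$\int_{1/2}^1(r-y_+)\,dr+\int_0^{1/2}(r-y_-)^+dr=\frac12-Y(1+\xi_{j-1})+\frac{y_-^2}2 .$$
Since $Y$ is independent of the prices, the summand in (A.11) is at most
$$\mathbb E[Y^2]\,\big(-\tfrac12\eta_j+\mathbb E\xi_{j-1}^2+\eta_j^2\big).$$
Using $\mathbb E[Y^2]\ge1/36$ and (A.12), we obtain
$$nf^*-\mathbb ER_n(\pi)\ge\frac T{576}\log\frac n{2T}.\tag{A.14}$$

When $n\ge(mT)^3$, each logarithm in (A.13) and (A.14) is at least $\frac13\log n-\log2$. Comparing with the offline values proves the bounds for Inputs P and B once $n\ge n_1$.

*General $k$.* If $kT\le m$, use Input P. Otherwise use Input B with $k$ resources, and add $m-k$ unused resources with $d_i=1$. Extend $Q$ by the diagonal block $2(I+\mathbf 1\mathbf 1^\top)$.

Then $Q\succeq dd^\top$ and $a^\top Q^{-1}a\le k$. On $\Omega$, the new coordinates $p'$ add $\|p'\|_1$ to $f$ and at most $8\|p'\|_1$ to $\|p-p^*\|^2$. So both assumptions hold. In either case the claim follows after halving $c$. ∎

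### A.9 Proof of Theorem 5.2

We adapt the hypercube construction of Agrawal et al. (2014), with a rare middle price as in Arlotto and Gurvich (2019). Prices are multiplied by $4$ in this proof.

*An i.i.d. input with $N$ orders.* Let $z=\lfloor\log_2m\rfloor$ and $L=N/z$, and assume that $L$ exceeds a large absolute constant. Index $2^z$ of the resources by $\{+,-\}^z$, leave the others unused, and set $d_i=1/4$. The bundle $A_j^\pm$ contains one unit of each resource whose $j$th sign is $\pm$. An order is:

- one unit of all $2^z$ resources at price $4$ (a *filler*), with probability $1/2$;
- for each $j$, the bundle $A_j^+$ at price $4$, $A_j^-$ at price $3$, or $A_j^-$ at price $1$, each with probability $1/(10z)$;
- for each $j$, the bundle $A_j^-$ at price $2$, with probability $1/(z\sqrt L)$;
- empty, with price $0$, otherwise.

Fix $j$ and suppress it from the notation. Let $N_l$ count its orders of price $l$, and let $X_l\le N_l$ be the amount accepted. Put
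$$S_j=4X_4+3X_3+2X_2+X_1-4\max\{X_4,\ X_1+X_2+X_3\}.$$
An allocation is feasible exactly when the accepted filler plus the sum over $j$ of these maxima is at most $N/4$. So every feasible revenue is at most $N+\sum_jS_j$.

The maximum $S_j^*$ of $S_j$ over $0\le X_l\le N_l$ is attained with $X_1+X_2+X_3\le X_4=N_4$. Outside an event of probability $e^{-\Omega(N)}$, there are at least $N/4$ fillers and at most $N/4$ orders for the bundles $A_j^+$. The offline optimum then equals $N+\sum_jS_j^*$. Hence the regret is at least $\sum_j\mathbb E[S_j^*-S_j]-C$.

Let $Z=N_4-N_3$. We use two cases.

- If $Z\le0$, then $S_j^*\ge3N_4$. Bounding $4\max\{x,x'\}$ below by $x+3x'$ gives $S_j\le3N_4-X_2$. So $S_j^*-S_j\ge X_2$.
- If $N_2\le Z\le N_1$, then $S_j^*\ge N_4+2N_3+N_2$. Using $3x+x'$ instead gives $S_j\le N_4+2N_3+X_2$. So $S_j^*-S_j\ge N_2-X_2$.

Use one prime for the first $\lfloor N/2\rfloor$ orders and two primes for the rest. By Chebyshev's inequality, the event
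$$\mathcal E=\{|Z'|\le\sqrt L,\ \ \sqrt L/4\le N_2'\le\sqrt L\}$$
has probability at least $1/2$. The variable $Z''$ is a sum of i.i.d. centered terms bounded by $1$, with total variance of order $L$. By the Berry–Esseen and Chebyshev inequalities, each of the events
$$\{Z''\le-\sqrt L\},\qquad\{3\sqrt L\le Z''\le4\sqrt L,\ \ N_2''\le\sqrt L,\ \ N_1''\ge5\sqrt L\}$$
has probability at least an absolute constant $c_0>0$.

These two events are disjoint, and they are independent of the first half and of the decisions made in it. On $\mathcal E$, they imply the first and second cases respectively. Since $X_2\ge X_2'$ and $N_2-X_2\ge N_2'-X_2'$,
$$\mathbb E[S_j^*-S_j]\ge c_0\,\mathbb E[N_2'I_{\mathcal E}]\ge c_0\sqrt L/8 .$$
Summing over $j$ gives regret $\Omega(\sqrt{N\log m})$.

*A single resource.* Let $a\equiv1$ and $d=1/10$, with the other resources unused. The price is $3$ with probability $1/10$, $2$ with probability $N^{-1/2}$, and $1$ otherwise. Set $L=N$ and $X_4=N_4=N/10$, divided between the two halves in proportion to their lengths. Then $S_1$ is the revenue and $S_1^*$ is the offline optimum. The same two cases give regret $\Omega(\sqrt N)$.

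*Repetition.* Repeat every order $T$ times, so that $n=NT$, and multiply the capacity by $T$. The offline value is multiplied by $T$. Averaging a policy's decisions over each cycle gives a feasible fractional policy for the original input. So the regret bound is multiplied by $T$ as well.

The repeated hypercube input gives $\Omega(\sqrt{nT\log m})$. The repeated single-resource input gives $\Omega(\sqrt{nT})$, and its bundles are fresh because they are constant. The unrepeated hypercube input also has fresh bundles and gives $\Omega(\sqrt{n\log m})$. The larger of the last two bounds is $\Omega(\sqrt{n(T+\log m)})$. ∎
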